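\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\sign}{sign}
\newcommand{\ii}{\mathrm{i}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf How Many Inversions Do Rational Matrix Iterations Need for Real Eigen-solving?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix sign iterations separate the real eigenvalues of a matrix from the nonreal ones by means of linear combinations, multiplications and inversions. We determine how far multiplications can replace inversions in computations that use only these three operations. Let the spectrum lie in the unit disc, with the nonreal eigenvalues at distance at least $\delta$ from the real axis. With no inversions, order of $1/\delta$ multiplications are necessary and sufficient. If one allows $m$ multiplications, for $m$ between order of $\log(1/\delta)$ and $\delta^{-0.99}$, and only inverts matrices whose eigenvalue moduli differ by a factor of at most $\delta^{-A}$, $A\ge 3$, then the optimal number of inversions has order $1+\log_A(1/(m\delta))$. Its leading constant tends to 1 as $A$ grows. The lower bounds hold for a single matrix of size polynomial in $1/\delta$, even if all shifts, scalings and other coefficients are chosen with full knowledge of its spectrum. They hold for the matrix sign function as well.
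\end{abstract}

\section{Introduction}

Let $M$ be a real $n\times n$ matrix, e.g., the companion matrix of a real polynomial, whose eigenvalues lie in the set
\begin{equation}\label{eqK}
K_\delta=\{z:~|z|\le 1,~~\Im z=0~{\rm or}~|\Im z|\ge\delta\},~~~0<\delta\le 1/10.
\end{equation}
Pan \cite{P14} approximates its real eigenvalues by first computing a {\em filter}, that is, a rational matrix function $f(M)$ in which the images of the real eigenvalues dominate all the others. He considers three ways to obtain one. The iteration
\begin{equation}\label{eqmob}
Y_0=M,~~Y_{h+1}=(Y_h-Y_h^{-1})/2,~~h=0,1,\dots
\end{equation}
takes about $\log_2(1/\delta)$ inversions. The iteration
\begin{equation}\label{eqcub}
Y_{h+1}=(Y_h^3+3Y_h)/2
\end{equation}
takes none, but converges only locally \cite[Remark 4.9]{P14}. Repeated squaring of a Cayley transform takes two inversions, but produces matrices so ill conditioned that it has to be abandoned \cite[Section 5]{P14}. Multiplication is the cheaper operation in the Frobenius algebra of a companion matrix, and so we ask how many of the inversions are really needed. Could some other process converge globally with few multiplications and only a few inversions, all reasonably conditioned?

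We prove that none can, and we find the rate of exchange between the two operations. Suppose a filter is computed from $I$ and $M$ by linear combinations, $m$ multiplications and $q$ inversions. Suppose every inverted matrix has {\em spread} at most $\kappa$, where the spread is the ratio of the largest and the smallest moduli of the eigenvalues. The spread never exceeds the condition number and equals it for a normal matrix. Theorem \ref{thmain} shows that, for some matrix of size $O(\delta^{-5}\log(1/\delta))$ with spectrum in $K_\delta$, every such computation satisfies
\begin{equation}\label{eqmain}
m+q+6~\ge~\frac{1}{88\,\delta}\,\Big(C\Big(1+\frac{\ln\kappa}{q}\Big)\Big)^{-q}.
\end{equation}
Here $C$ is an absolute constant, and the last factor is 1 for $q=0$. This bound, two variants of it, and our Algorithm \ref{algfil} give the following picture in the worst case.

\begin{enumerate}
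\item With no inversions, $\Theta(1/\delta)$ multiplications are necessary and sufficient.

\item Fix $\mu<1$, let $m$ lie between order of $\log(1/\delta)$ and $\delta^{-\mu}$, and let $\kappa=\delta^{-A}$, $A\ge3$. Then the optimal number of inversions is $\Theta(1+\log_A\frac1{m\delta})$, and it is $(1+o(1))\log_A\frac1{m\delta}+O(1)$ as $A\to\infty$ (Theorem \ref{thopt}). In particular, if the condition numbers are to stay polynomial in $1/\delta$, then order of $\log(1/\delta)$ inversions remain necessary even with $\delta^{-0.99}$ multiplications at hand.

\item Whatever the spreads, $m+q\ge\log_2(1/\delta)-\log_2\log_2(1/\delta)-O(1)$. So no rule for shifting and scaling improves the leading term in the number of iterations (\ref{eqmob}) (Theorem \ref{thvar}(i)).

\item If $\kappa\le\delta^{-1+\epsilon}$ for $0<\epsilon\le1/2$, then $m+q=\Omega(\delta^{-\epsilon})$ (Theorem \ref{thvar}(ii)).
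\end{enumerate}

The proofs follow the poles. A filter must have poles all along the real axis, at a spacing of order $(m+q)\delta$, and new poles only arise as zeros of an inverted function. Jensen's formula alone would let each inversion refine the spacing by a factor of order $\ln\kappa$. For $\kappa=\delta^{-O(1)}$ this loses a factor of $\log\log(1/\delta)$ in the bound on $q$. To avoid the loss we cover the poles by discs, bound the number of new zeros in terms of the moduli of annuli around these discs, and let each disc grow at a rate that depends on its age. An $\epsilon$-net argument reduces the set $K_\delta$ to a finite spectrum. For the upper bound we replace an inversion by moving a pole from infinity to the origin through the gap in the spectrum.

Rational sign iterations are surveyed in \cite[Chapter 5]{H08}, and hybrids of (\ref{eqmob}) and (\ref{eqcub}) are developed in \cite[Section 3.2]{PZ15}. The closest optimality result that we know concerns the local order of convergence of the Pad\'e iterations \cite{GIP10}. The papers \cite{BGKS19} and \cite{C26} analyze Newton's sign iteration in finite precision, and \cite{S24} and \cite{BTW25} avoid inversions where the spectrum lies on or near a line. For a spectrum on a line that crosses the gap at a right angle, $O(\log(1/\delta))$ multiplications suffice, and so do $O(\log\log(1/\delta))$ scaled rational steps (cf. \cite{S24}, \cite{NF16}). Items 1 and 3 show that both counts grow exponentially when the spectrum is two-dimensional. We know of no earlier lower bound that weighs inversions against multiplications and conditioning.

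Several of our tools are borrowed. For $q=0$ and approximation on the whole set $K_\delta$, the lower bound is a classical consequence of the Bernstein--Walsh inequality and estimates for harmonic measure (cf. \cite{R95}). The halving argument in Lemma \ref{leprop} follows Domar \cite{D57}. Our finite spectrum is in the spirit of the test sequences of \cite{HS80}. Algorithm \ref{alginv} combines Runge's pole shifting with homotopic Newton's inversion (cf. \cite[Chapter 6]{P01}). Algorithm \ref{algfil} uses the Pad\'e maps of \cite{KL94}, the two imaginary shifts of \cite[Algorithm 4.3]{P14}, and Montgomery's trick for merging inversions.

All our results concern exact computations in the algebra generated by $M$. They do not cover the methods that use the transpose of $M$ or transform its characteristic polynomial (see Remark \ref{rescope}).

Hereafter $\ii=\sqrt{-1}$ and $D(c,R)=\{z:~|z-c|\le R\}$. The degree of a rational function is the larger of the degrees of its coprime numerator and denominator. Its zeros and poles are the finite ones. We write $\Delta$ for the Laplacian and $\|\cdot\|_1$ for the $L^1$ norm. We have not optimized the constants.

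\section{Some Basic Definitions and Results for Rational Schemes}

\subsection{Schemes and Filters}

\begin{definition}
A {\em scheme} of length $L=m+q$ is a sequence of rational functions $1,z,f_1,\dots,f_L$ in which $m$ of the $f_j$ are products of two linear combinations of the preceding functions, and the other $q$ are reciprocals of nonzero such combinations. We call the inverted combinations $g_1,\dots,g_q$, in order of appearance, the {\em pivots}. The scheme {\em computes} all linear combinations of $1,z,f_1,\dots,f_L$, and one of them, $f$, is its {\em output}. All coefficients are arbitrary complex numbers.
\end{definition}

We apply a scheme to $M$ by substituting $M$ for $z$, provided that all the matrices $g_j(M)$ are nonsingular. Then no computed function has a pole on the spectrum. The {\em spread} of $g_j$ on a set is the ratio $\max|g_j|/\min|g_j|$ over this set. On the spectrum it is at most $\|g_j(M)\|\,\|g_j(M)^{-1}\|$ for any operator norm.

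The scheme {\em filters} $M$ if $|f|\ge2/3$ at the real eigenvalues and $|f|\le1/3$ at the nonreal ones. Our lower bounds allow the scheme to depend on $M$ in any way, and so they cover adaptive shifts, scalings and stopping rules. For the companion matrix of $p(x)$, a scheme is a computation modulo $p(x)$.

\begin{lemma}\label{ledeg} ({\em Degrees and Poles.})
(i) A function computed by a scheme of length $L$ has degree at most $2^L$.

(ii) Fix the order of the multiplications and inversions. Then the output is $P(z,{\bf a})/Q(z,{\bf a})$, where ${\bf a}$ is the vector of the $O(L^2)$ coefficients of the scheme, $P$ and $Q$ are fixed polynomials of total degree $2^{O(L)}$, and $Q(\cdot,{\bf a})\not\equiv0$.

(iii) Every pole of $g_j$ is a zero of one of $g_1,\dots,g_{j-1}$. Every pole of $f$ is a zero of a pivot.
\end{lemma}

\begin{proof}
Keep all the functions over a common denominator $Q$, initially 1. To multiply $P_1/Q$ by $P_2/Q$, pass to the denominator $Q^2$. To invert $P_1/Q$, pass to $P_1Q$. Either step at most doubles the largest degree in $z$ and raises the largest total degree from $D$ to at most $2D+2$. This proves (i) and (ii). Sums and products create no poles, which proves (iii).
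\end{proof}

\subsection{Some Maps of the Variable}

We measure the distance of a point $y$ from the real axis by
$$\gamma(y)=\frac{2\,\Im y}{1+|y|^2}=\tanh\eta(y),~~{\rm where}~~\eta(y)=\ln\Big|\frac{y+\ii}{y-\ii}\Big|.$$
Direct computation gives
\begin{equation}\label{eqgam}
|y|\le\frac{2}{|\gamma(y)|},~~~|\nabla\gamma|=\frac{2|1+y^2|}{(1+|y|^2)^2}\le2,~~~|y\mp\ii|^2=(1+|y|^2)(1\mp\gamma(y)).
\end{equation}
For an integer $k\ge2$ write (cf. \cite{KL94})
$$d_k(y)=(y+\ii)^k-(y-\ii)^k,~~~T_k(y)=\ii\,\frac{(y+\ii)^k+(y-\ii)^k}{d_k(y)}.$$
In particular $T_2(y)=(y-1/y)/2$ is the map of (\ref{eqmob}).

\begin{lemma}\label{lepade} ({\em Pad\'e Maps.})
(i) $\eta(T_k(y))=k\,\eta(y)$. (ii) The spread of $d_k$ on the set $\{y:~|\gamma(y)|\ge\delta/3\}$ is at most $(14/\delta)^k$.
\end{lemma}

\begin{proof}
Part (i) holds because $(T_k+\ii)/(T_k-\ii)=((y+\ii)/(y-\ii))^k$. On the set of part (ii) we have $|\eta|\ge\delta/3$, and $\nu=\max|y\pm\ii|$ lies between 1 and $7/\delta$. Hence
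$$\delta/2\le1-e^{-2\delta/3}\le\nu^k(1-e^{-k|\eta|})\le|d_k(y)|\le2k\nu^{k-1}.$$
So the spread is at most $4k\,7^{k-1}\delta^{-k}\le(14/\delta)^k$.
\end{proof}

\section{Filters with Few Inversions}

\subsection{Inversion by Means of Moving a Pole}

\begin{algorithm}\label{alginv} Inversion-free approximation of the reciprocal.

\noindent\textsc{Input:} $t\in(0,1]$ and $y$ such that $|\gamma(y)|\ge t$.

\noindent\textsc{Output:} $X$ such that $|X-1/y|\le t/1000$.

\noindent\textsc{Computations:}
\begin{enumerate}
\item Write $\sigma_0=8/t$ and $X_0=-1/\sigma_0$. Until $\sigma_j=0$, compute
$$\sigma_{j+1}=\max\{0,~\sigma_j-t(1+\sigma_j^2)/90\},~~~X_{j+1}=X_j\,(2-(y-\sigma_{j+1})X_j).$$
\item Apply $\lceil\log_2\log_2(2000/t^2)\rceil$ further steps $X\leftarrow X(2-yX)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{leinv}
Algorithm \ref{alginv} is correct. It is a scheme in the variable $y$ that depends only on $t$ and has $O(1/t)$ multiplications and no inversions.
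\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eqdist}
|y-\sigma|\ge t(1+\sigma^2)/18~~{\rm for}~~0\le\sigma\le8/t.
\end{equation}
We always have $|y-\sigma|\ge|\Im y|\ge t(1+|y|^2)/2$, and this suffices if $|y|\ge\sigma/2$. Otherwise $|y-\sigma|\ge\sigma/2\ge t\sigma^2/16$ and $|y-\sigma|\ge t/2$. Average these two bounds with the weights $8/9$ and $1/9$.

The residuals $e_j=1-(y-\sigma_j)X_j$ satisfy $|e_0|=|y|/\sigma_0\le1/4$ and
$$e_{j+1}=(e_j-(\sigma_j-\sigma_{j+1})X_j)^2.$$
If $|e_j|\le1/4$, then $|X_j|\le\frac54|y-\sigma_j|^{-1}$. Hence $(\sigma_j-\sigma_{j+1})|X_j|\le1/4$ by (\ref{eqdist}), and so $|e_{j+1}|\le1/4$. Every step of Stage 1 but the last decreases $\arctan\sigma_j$ by at least $t/90$, and thus there are at most $1+45\pi/t$ steps. Every step of Stage 2 squares the residual, which ends below $t^2/2000$. It remains to note that $|y|\ge t/2$.
\end{proof}

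\begin{theorem}\label{thsign} ({\em A Global Inversion-free Sign Iteration.})
For $0<t\le1$ and $b\ge2$, a scheme with $O(1/t+\log b)$ multiplications and no inversions approximates $\ii\sign(\Im y)$ within $2^{-b}$ on the set $\{y:~|\gamma(y)|\ge t\}$.
\end{theorem}

\begin{proof}
While $t<0.99$, replace $y$ by $(y-X)/2$, for $X$ output by Algorithm \ref{alginv}. This point lies within $t/2000$ of $T_2(y)$, and $\gamma(T_2(y))=2\gamma(y)/(1+\gamma(y)^2)$ by Lemma \ref{lepade}(i). By (\ref{eqgam}), the new value of $\gamma$ has the old sign and has modulus at least $2t/(1+t^2)-t/1000\ge1.009\,t$. So we can replace $t$ by $1.009\,t$. The cost bounds of these steps form a geometric progression with sum $O(1/t)$.

Once $|\gamma(y)|\ge0.99$, we have $|y|\le2$, and (\ref{eqgam}) puts $y$ within $1/4$ of the proper point $\pm\ii$. Now apply (\ref{eqcub}). Since $(y^3+3y)/2\mp\ii=(y\mp\ii)^2(y\pm2\ii)/2$, one step takes an error $\epsilon\le1/4$ to an error of at most $2\epsilon^2$. Hence $\lceil\log_2b\rceil$ steps suffice.
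\end{proof}

\subsection{A Hybrid Filter}

\begin{algorithm}\label{algfil} A filter with a prescribed number of inversions.

\noindent\textsc{Input:} $\delta$, integers $q\ge0$, $k\ge2$ and $b\ge2$, and $z\in K_\delta$.

\noindent\textsc{Output:} $f(z)$, within $2^{-b}$ of 1 if $z$ is real and of 0 otherwise.

\noindent\textsc{Computations:}
\begin{enumerate}
\item Write $y_\pm=z\pm\ii\delta/2$.
\item Repeat $q$ times: invert the product $d_k(y_+)d_k(y_-)$, recover the reciprocals of its two factors by two multiplications, and replace $y_\pm$ by $T_k(y_\pm)$.
\item Apply Theorem \ref{thsign} for $t=\tanh(k^q\delta/3)$ to $y_+$ and $y_-$. Call the results $s_+$ and $s_-$, and output $f=(s_+-s_-)/(2\ii)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thup} ({\em The Cost of the Hybrid Filter.})
Algorithm \ref{algfil} is correct, and so it filters every matrix with spectrum in $K_\delta$. It uses
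$$O\Big(\frac1{\delta k^q}+q\log k+\log b\Big)$$
multiplications and $q$ inversions, whose pivots have spread at most $(14/\delta)^{2k}$ on $K_\delta$. If the two factors at Stage 2 are inverted separately, then there are $2q$ pivots, of spread at most $(14/\delta)^k$.
\end{theorem}

\begin{proof}
After Stage 1 we have $|\Im y_\pm|\ge\delta/2$ and $1+|y_\pm|^2<3$, and so $|\eta(y_\pm)|\ge|\gamma(y_\pm)|\ge\delta/3$. If $z$ is real, then $\Im y_+>0>\Im y_-$. Otherwise the two imaginary parts have the same sign. By Lemma \ref{lepade}, each pass of Stage 2 keeps these signs, multiplies $\eta$ by $k$, and has the claimed spread. It takes $O(\log k)$ multiplications by repeated squaring. Finally $t\ge\frac14\min\{1,k^q\delta\}$, and Theorem \ref{thsign} applies.
\end{proof}

\section{Rational Functions Bounded off a Thin Set}

Call a set $E$ {\em thin} if its part outside the strip $|\Im z|<\delta$ has area at most $\delta^2$. A thin set occupies less than half of any disc of radius $R\ge4\delta$, because $4R\delta+\delta^2<\pi R^2/2$. For an integer $L\ge0$ write
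\begin{equation}\label{eqrho}
\rho=4\delta(L+6).
\end{equation}

\subsection{Extending a Bound Across the Gap}

\begin{lemma}\label{leprop}
Let $g$ have degree at most $2^L$ and have no poles in $D(c,4\rho)$. If $|g|\le1$ on $D(c,4\rho)\setminus E$ for a thin set $E$, then $|g|\le3/2$ on $D(c,\rho)$.
\end{lemma}

\begin{proof}
Assume $g\not\equiv0$. We begin with a crude bound. Let $z\in D(c,2\rho)$ and $\zeta\in F=D(c,\rho)\setminus E$, so that $|z-\zeta|\le3\rho$. For a pole $a$ we have $|z-a|\ge2\rho$, and hence $\ln|\zeta-a|-\ln|z-a|\le\ln2.5<1$. For a zero $a$ we have $\ln|z-a|-\ln|\zeta-a|\le3\rho/|\zeta-a|$. The mean of the latter bound over $\zeta\in F$ is at most 12, because $F$ has area at least $\pi\rho^2/2$ and the integral of $1/|\zeta-a|$ over $D(c,\rho)$ is at most $2\pi\rho$. Sum over the zeros and poles, and recall that $|g|\le1$ on $F$. This yields $\ln|g(z)|\le13\cdot2^L$.

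The function $\max\{0,\ln|g|\}$ is subharmonic in $D(c,4\rho)$ and vanishes there off $E$. Let $U(R)$ be its maximum on $D(c,R)$. The mean value inequality on discs of radius $4\delta$ gives $U(R-4\delta)\le U(R)/2$ for $4\delta\le R\le2\rho$. Apply it $L+6$ times to obtain $U(\rho)\le13/64<\ln(3/2)$.
\end{proof}

\subsection{Counting the Zeros Away from the Poles}

\begin{theorem}\label{thzero} ({\em The Zeros of a Function of Bounded Spread.})
Let $g$ have degree at most $2^L$, and let $1\le|g|\le\kappa$ on $D(0,1)\setminus E$ for a thin set $E$. Suppose $R\le1$ and the discs $D(c_j,\rho_j)$, $j=1,\dots,J$, with $\rho_j\ge\rho$, cover the poles of $g$ in $D(0,R)$. For positive $s_0,\dots,s_J$ write
$$R'=R/(6e^{s_0}),~~~\rho_j'=6e^{s_j}\rho_j,$$
and suppose $R'\ge\rho$. Then the number of zeros of $g$ in $D(0,R')$ that lie outside all the discs $D(c_j,\rho_j')$ is at most
$$C_1\ln(2\kappa)\sum_{j=0}^J\frac1{s_j},$$
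where $C_1$ is an absolute constant.
\end{theorem}

\begin{proof}
Write $B=\ln(2\kappa)$ and $h=B-\ln|g|$. For a locally integrable function $v$, let $v^\circ(z)$ denote its mean over $D(z,\rho/3)$.

{\em A bound on the means.} Suppose $D(z,4\rho)$ lies in $D(0,1)$ and contains no pole. Then $h$ is superharmonic on $D(z,\rho)$, and it is nonnegative there by Lemma \ref{leprop} for $g/\kappa$. Choose $\zeta\in D(z,\rho/3)\setminus E$. Since $D(z,\rho/3)\subset D(\zeta,2\rho/3)\subset D(z,\rho)$, the mean value inequality at $\zeta$ gives
\begin{equation}\label{eqmean}
0\le h^\circ(z)\le4h(\zeta)\le4B.
\end{equation}

{\em A test function.} Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Write
$$\psi_0(z)=\chi\Big(\frac1{s_0}\ln\frac{R}{3|z|}\Big),~~~\psi_j(z)=\chi\Big(\frac1{s_j}\ln\frac{|z-c_j|}{5\rho_j}\Big),~~j=1,\dots,J.$$
These functions are smooth on the plane. In logarithmic polar coordinates we find that $\|\Delta\psi_j\|_1=2\pi\|\chi''\|_1/s_j$ for $j=0,\dots,J$. Let
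$$w=1-\sum_{j=0}^J\psi_j,~~~w_+=\max\{w,0\},~~~\varphi=w_+^3.$$
Then $\varphi$ is twice continuously differentiable, has compact support, and satisfies
\begin{equation}\label{eqlap}
\Delta\varphi=3w_+^2\Delta w+6w_+|\nabla w|^2\ge-3|\Delta w|.
\end{equation}

Both $\varphi$ and $\Delta\varphi$ vanish where $w\le0$. If $w(z)>0$, then $|z|<R/3$ and $|z-c_j|>5\rho_j$ for all $j$. Since $\rho\le R/6$, the disc $D(z,4\rho)$ then lies in $D(0,R)$ and misses all the discs $D(c_j,\rho_j)$, and so it contains no pole. Thus (\ref{eqmean}) holds wherever $\Delta\varphi\ne0$, and $\varphi^\circ=0$ at every pole.

On the other hand, $\varphi(z)=1$ if $|z|\le2R'$ and $|z-c_j|\ge\frac56\rho_j'$ for all $j$. Hence $\varphi^\circ=1$ at each of the $N$ zeros to be counted, while $\varphi^\circ\ge0$ at the other zeros.

{\em Integration by parts.} The distribution $\frac1{2\pi}\Delta\ln|g|$ is the sum of the unit masses at the zeros minus those at the poles, with multiplicities. Therefore, by (\ref{eqmean}) and (\ref{eqlap}),
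$$2\pi N\le-\int h\,\Delta(\varphi^\circ)=-\int h^\circ\,\Delta\varphi\le12B\|\Delta w\|_1\le24\pi B\|\chi''\|_1\sum_{j=0}^J\frac1{s_j}.$$
This proves the theorem with $C_1=12\|\chi''\|_1$.
\end{proof}

\section{Lower Bounds}

\subsection{A Hard Spectrum of Polynomial Size}

We use two known results. First, $v$ real polynomials of degree at most $D$ in $N\le v$ variables take at most $(8eDv/N)^N$ sign patterns in $\{-,0,+\}^v$ (see \cite{W68}, \cite{GJ95}). Second, given a probability measure and a semialgebraic family of sets of VC dimension $v$, there are $O(\frac v\epsilon\log\frac v\epsilon)$ points in the support of the measure that meet every set of the family of measure exceeding $\epsilon$, for $0<\epsilon\le1/2$ (the $\epsilon$-net theorem, see \cite{HW87}, \cite{BEHW89}).

Let $K_\delta^*$ denote the nonreal part of $K_\delta$.

\begin{lemma}\label{lenet}
There is a set $S\subset K_\delta^*$ of $O(\delta^{-5}\log(1/\delta))$ points, closed under conjugation and containing $K_\delta^*\cap(\delta\mathbb Z+\ii\delta\mathbb Z)$, with the following property. If a function $g$ is computed by a scheme of length at most $1/\delta$ and if $|g|\le1$ on $S$, then $\{z\in K_\delta^*:~|g(z)|>1\}$ has area at most $\delta^2/2$.
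\end{lemma}

\begin{proof}
By padding, assume that the length is $L=\lfloor1/\delta\rfloor$. Consider the sets $\{z:~|P(z,{\bf a})|^2-|Q(z,{\bf a})|^2>0\}$ for $P$ and $Q$ of Lemma \ref{ledeg}(ii), all vectors ${\bf a}$, and all $2^L$ orders of the operations. They depend on $N=O(L^2)$ real parameters, with degree $D=2^{O(L)}$. If they shatter $v\ge N$ points, then $2^v\le2^L(8eDv/N)^N$. Hence their VC dimension is $O(L^3)$.

Take an $\epsilon$-net for the normalized area on $K_\delta^*$ and $\epsilon=\delta^2/(2\pi)$. Add the conjugate points and the $O(\delta^{-2})$ lattice points. If $g=P/Q$ and $|g|\le1$ on $S$, then the set $\{|P|>|Q|\}$ misses $S$, and so its part in $K_\delta^*$ has area at most $\delta^2/2$. It differs from $\{|g|>1\}$ by finitely many points.
\end{proof}

Write
$$Z=\delta\mathbb Z\cap[-1/2,1/2],~~~p_\delta(x)=\prod_{\lambda\in S\cup Z}(x-\lambda).$$
The polynomial $p_\delta$ is real, has degree $O(\delta^{-5}\log(1/\delta))$, and has all its roots in $K_\delta$. We say that a scheme {\em resolves} $S$ if its pivots are finite and nonzero on $S$ and its output satisfies one of the conditions
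\begin{itemize}
\item[(a)] $|f|\le1/3$ on $S$ and $|f|\ge2/3$ on $Z$;
\item[(b)] $|f(z)-\sign(\Im z)|\le1/3$ on $S$.
\end{itemize}
Case (a) includes the schemes that filter a matrix with characteristic polynomial $p_\delta$, such as its companion matrix or a real normal matrix. Case (b) is the approximation of the matrix sign function, after rotation by a right angle, for a matrix with spectrum $S$.

\begin{lemma}\label{lepole}
Let a scheme of length $L$ resolve $S$, and let $\rho\le1/8$ for $\rho$ of (\ref{eqrho}).

(i) For every $x\in Z$, the output has a pole in $D(x,4\rho)$.

(ii) A pivot of spread at most $\kappa$ on $S$ has a constant multiple $g$ such that $1\le|g|\le\kappa$ both on $S$ and on $D(0,1)\setminus E$, for a thin set $E$.
\end{lemma}

\begin{proof}
We have $L\le1/\delta$, and so Lemma \ref{lenet} applies. For part (ii), scale the pivot so that $\min_S|g|=1$, and apply that lemma to $g/\kappa$ and $1/g$.

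For part (i), suppose the disc $D(x,4\rho)\subset D(0,1)$ contains no pole. In case (a), Lemmas \ref{lenet} and \ref{leprop} for $3f$ give $|f(x)|\le1/2$, a contradiction. In case (b), the same lemmas for $3f/4$ give $|f|\le2$ on $D(x,\rho)$. Since $\rho\ge24\delta$, Cauchy's estimate yields $|f(x+\ii\delta)-f(x-\ii\delta)|\le4/23$. But $x\pm\ii\delta\in S$, and so this difference is at least $4/3$.
\end{proof}

\subsection{Inversions Versus Multiplications}

\begin{theorem}\label{thmain} ({\em The Main Lower Bound.})
Suppose a scheme with $m$ multiplications and $q$ inversions resolves $S$, and all its pivots have spread at most $\kappa$ on $S$. Then (\ref{eqmain}) holds with $C=72e^2(1+C_1)$.
\end{theorem}

\begin{proof}
Let $L=m+q$. Write $\beta=C_1\ln(2\kappa)/q$ if $q\ge1$ and $\beta=0$ if $q=0$. We prove that
\begin{equation}\label{eqgoal}
22\,\rho\,(72e^2(1+\beta))^q\ge1.
\end{equation}
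This implies (\ref{eqmain}), because $1+\beta\le(1+C_1)(1+q^{-1}\ln\kappa)$ for $q\ge1$. Suppose (\ref{eqgoal}) fails. Then $\rho<(6e)^{-q}/22$, and so Lemma \ref{lepole} applies.

For $j=0,\dots,q$ we construct a window $D(0,R_j)$ and a family of discs, of radii at least $\rho$, that covers the zeros of $g_1,\dots,g_j$ in this window. We start with $R_0=1$ and no discs. We say that the window is born at step 0, and write $n_0=1$. For $l\ge1$, let $n_l$ be the number of discs born at step $l$.

At step $j\ge1$, assign the parameter
$$s=q\,2^{-(j-l)}$$
to each object, disc or window, born at a step $l<j$. By Lemma \ref{ledeg}(iii), the current discs cover the poles of $g_j$ in the window. Apply Theorem \ref{thzero} to $g_j$, scaled as in Lemma \ref{lepole}(ii). That is, shrink the window and enlarge the discs, each by its own factor $6e^s$. Then add a new disc of radius $\rho$ about every zero of $g_j$ that lies in the new window and is still uncovered.

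The parameters assigned to one object over all steps sum to at most $q$. Hence, throughout the process,
$$R_j\ge(6e)^{-q}>22\rho,$$
as Theorem \ref{thzero} requires, and every disc has radius at most $\rho^*=(6e)^q\rho$. That theorem gives
$$n_j\le\beta\sum_{l<j}2^{j-l}n_l.$$
So the sums $a_j=\sum_{l\le j}2^{-l}n_l$ satisfy $a_0=1$ and $a_j\le(1+\beta)a_{j-1}$. The final number $J$ of discs is therefore at most $2^qa_q\le(2+2\beta)^q$.

At least $R_q/(2\delta)$ points $x\in Z$ satisfy $|x|\le R_q/2$. For each of them the disc $D(x,4\rho)$ lies in the final window and, by Lemma \ref{lepole}(i), contains a pole of $f$. This pole is a zero of a pivot, and so it is covered. Thus $x$ lies within $5\rho^*$ of one of the $J$ centers. One center accounts for at most $10\rho^*/\delta+1\le11\rho^*/\delta$ points of $Z$. Consequently
$$22\,(2+2\beta)^q(6e)^q\rho\ge22J\rho^*\ge R_q\ge(6e)^{-q}.$$
This is (\ref{eqgoal}), contrary to our assumption.
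\end{proof}

\subsection{Unbounded Spreads and Small Spreads}

\begin{theorem}\label{thvar}
Suppose a scheme of length $L$ with $q$ inversions resolves $S$.

(i) Then $72(L+6)2^L\ge1/\delta$.

(ii) If its pivots have spread at most $\kappa$ on $S$, then $8(q+1)(4L+24+\kappa)>1/\delta$.
\end{theorem}

\begin{proof}
(i) The claim is that $18\rho\,2^L\ge1$, and so we can assume $\rho\le1/8$. The set $Z$ has at least $1/(2\delta)$ points, each within $4\rho$ of a pole of $f$. There are at most $2^L$ poles, and each accounts for at most $9\rho/\delta$ of these points. The claim follows.

(ii) Suppose instead that $8(q+1)(\rho+\kappa\delta)\le1$, and write $R_j=1/2-4j(\rho+\kappa\delta)$. We show by induction that $g_1,\dots,g_j$ have no zeros in $D(0,R_j)$. Scale $g_j$ as in Lemma \ref{lepole}(ii), and suppose $g_j(a)=0$ for $|a|\le R_j$. For every $c\in D(a,4\kappa\delta)$, the disc $D(c,4\rho)$ lies in $D(0,R_{j-1})$, where $g_j$ has no poles. By Lemma \ref{leprop}, $|g_j|\le3\kappa/2$ on $D(a,4\kappa\delta)$. By the Schwarz lemma, $|g_j|\le3/4$ on $D(a,2\delta)$. The latter disc contains a lattice point of $S$, where $|g_j|\ge1$. This contradiction completes the induction. Since $R_q\ge4\rho$, the output has no pole in $D(0,4\rho)$, contrary to Lemma \ref{lepole}(i).
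\end{proof}

\begin{remark} (Shifts and Scaling.)
Unless it meets a singular matrix, iteration (\ref{eqmob}) yields the filter $Y_h^2+I$ for $h=\log_2(1/\delta)+O(1)$, by Lemma \ref{lepade}(i). Any shifted and scaled step $Y\leftarrow aY+b(Y-cI)^{-1}+dI$ adds 1 to the length of a scheme. By part (i), filtering the companion matrix of $p_\delta$ takes at least $\log_2(1/\delta)-\log_2\log_2(1/\delta)-O(1)$ such steps. This applies in particular to the determinantal scaling of \cite[Remark 4.8]{P14}.
\end{remark}

\section{The Optimal Number of Inversions}

Let $q^*(\delta,m,\kappa)$ be the least $q$ such that every real matrix with spectrum in $K_\delta$ is filtered by some scheme with at most $m$ multiplications and at most $q$ inversions, all of spread at most $\kappa$ on its spectrum.

\begin{theorem}\label{thopt}
There is an absolute constant $C_2\ge1$ with the following property. Fix $\mu\in(0,1)$ and let $\delta$ be sufficiently small in terms of $\mu$. Suppose
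$$C_2\ln(1/\delta)\le m\le\delta^{-\mu},~~~\kappa=\delta^{-A},~~~A\ge3,$$
where $A$ may depend on $\delta$. Then
$$q^*=\Theta\Big(1+\log_A\frac1{m\delta}\Big)~~{\rm and}~~
q^*=\Big(1+O\Big(\frac{\ln\ln A}{\ln A}\Big)\Big)\log_A\frac1{m\delta}+O(1),$$
with constants that depend only on $\mu$. The upper bounds are attained by schemes that do not depend on the matrix.
\end{theorem}

\begin{proof}
Write $\ell=\ln(1/\delta)$ and $u=\ln(1/(m\delta))$, so that $(1-\mu)\ell\le u\le\ell$.

{\em The upper bound.} For $b=2$, Theorem \ref{thup} uses at most $C_3(\delta^{-1}k^{-q}+q\ln k+1)$ multiplications, for a constant $C_3\ge1$. Let $C_2=8C_3$. Given $2\le k\le\lceil1/\delta\rceil$, take the least $q$ such that $k^q\ge2C_3e^u$. Then $q\ln k\le3\ell$ for small $\delta$, and so there are at most $m/2+4C_3\ell\le m$ multiplications. For small $\delta$ we also have $14/\delta\le\delta^{-3/2}$.

If $3\le A<6$, take $k=2$ and invert the two factors separately. This gives $O(u)$ inversions of spread at most $\delta^{-3}$. If $A\ge6$, take $k=\min\{\lfloor A/3\rfloor,\lceil1/\delta\rceil\}$. Then the spreads are at most $\delta^{-3k}\le\kappa$, and either $q=1$ or $q\le u/\ln\lfloor A/3\rfloor+O(1)$. Both upper bounds follow.

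{\em The lower bound.} Let a scheme with at most $m$ multiplications and with $q$ inversions of spread at most $\kappa$ filter the companion matrix of $p_\delta$. For small $\delta$, Theorem \ref{thmain} implies that $q\ge1$. Write $q=\theta u/\ln A$. We are done if $\theta\ge1$. Otherwise $q\le\ell\le m$, and so $m+q+6\le3m$. Taking logarithms in (\ref{eqmain}), we obtain
$$u\le\ln264+q\ln\Big(C\Big(1+\frac{A\ell}q\Big)\Big)\le q\ln\frac{C_\mu A\ln A}{\theta},$$
for a constant $C_\mu$, because $A\ell/q\le A\ln A/((1-\mu)\theta)$. Since $\theta\ln(1/\theta)\le1/e$, it follows that
$$\theta\ge\frac{\ln A-1/e}{\ln(C_\mu A\ln A)}.$$
For $A\ge3$ this ratio is bounded away from 0 and equals $1-O(\ln\ln A/\ln A)$.
\end{proof}

\begin{remark}\label{rescope} (The Scope of the Lower Bounds.)
Given $M^T$, one can replace inversions by Newton--Schulz steps started from a scaled transpose, or by QR factorizations as in \cite{BDG97}. For a real normal $M$, repeated squaring of $I+(M-M^T)^2/4$ even gives a filter in $O(\log(1/\delta))$ multiplications. Theorem \ref{thmain} thus shows that the transpose can save exponentially many multiplications. Algorithms 4.1 and 4.5 of \cite{P14} transform the characteristic polynomial itself, and so they are not schemes either.
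\end{remark}

\begin{remark} (What Is Not Determined.)
Any polynomial in an $n\times n$ matrix can be computed with $O(\sqrt n)$ multiplications if the coefficients may depend on the matrix \cite{PS73}. So a hard input for $q=0$ must have size $\Omega(\delta^{-2})$, whereas ours has size $O(\delta^{-5}\log(1/\delta))$. We have not determined the least such size, nor the optimal trade-off for $\kappa<\delta^{-3}$. We have not analyzed the rounding errors of Algorithm \ref{algfil}.
\end{remark}

\begin{thebibliography}{BEHW89}

\bibitem[BDG97]{BDG97} Z. Bai, J. Demmel, M. Gu, An inverse free parallel spectral divide and conquer algorithm for nonsymmetric eigenproblems, {\em Numer. Math.} {\bf 76}, 1997.

\bibitem[BEHW89]{BEHW89} A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, Learnability and the Vapnik--Chervonenkis dimension, {\em J. ACM} {\bf 36}, 1989.

\bibitem[BGKS19]{BGKS19} J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava, Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time, arXiv:1912.08805.

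\bibitem[BTW25]{BTW25} C. Ballew, T. Trogdon, H. Wilber, The Akhiezer iteration and inverse-free solvers for Sylvester matrix equations, arXiv:2503.17496.

\bibitem[C26]{C26} M. J. Colbrook, Schur decomposition with logarithmic precision in cubic time up to logarithmic factors, arXiv:2611.29923.

\bibitem[D57]{D57} Y. Domar, On the existence of a largest subharmonic minorant of a given function, {\em Ark. Mat.} {\bf 3}, 1957.

\bibitem[GIP10]{GIP10} F. Greco, B. Iannazzo, F. Poloni, The Pad\'e iterations for the matrix sign function and their reciprocals are optimal, arXiv:1011.1725.

\bibitem[GJ95]{GJ95} P. W. Goldberg, M. R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, {\em Machine Learning} {\bf 18}, 1995.

\bibitem[H08]{H08} N. J. Higham, {\em Functions of Matrices: Theory and Computation}, SIAM, 2008.

\bibitem[HS80]{HS80} J. Heintz, C.-P. Schnorr, Testing polynomials which are easy to compute, {\em Proc. STOC}, 1980.

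\bibitem[HW87]{HW87} D. Haussler, E. Welzl, $\epsilon$-nets and simplex range queries, {\em Discrete Comput. Geom.} {\bf 2}, 1987.

\bibitem[KL94]{KL94} C. S. Kenney, A. J. Laub, A hyperbolic tangent identity and the geometry of Pad\'e sign function iterations, {\em Numer. Algorithms} {\bf 7}, 1994.

\bibitem[NF16]{NF16} Y. Nakatsukasa, R. W. Freund, Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: the power of Zolotarev's functions, {\em SIAM Review} {\bf 58}, 2016.

\bibitem[P01]{P01} V. Y. Pan, {\em Structured Matrices and Polynomials: Unified Superfast Algorithms}, Birkh\"auser/Springer, 2001.

\bibitem[P14]{P14} V. Y. Pan, Novel approach to real polynomial root-finding and matrix eigen-solving, arXiv preprint, April 2014.

\bibitem[PS73]{PS73} M. S. Paterson, L. J. Stockmeyer, On the number of nonscalar multiplications necessary to evaluate polynomials, {\em SIAM J. Comput.} {\bf 2}, 1973.

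\bibitem[PZ15]{PZ15} V. Y. Pan, L. Zhao, Real polynomial root-finding by means of matrix and polynomial iterations, arXiv:1501.05390.

\bibitem[R95]{R95} T. Ransford, {\em Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem[S24]{S24} R. Shah, Fast Hermitian diagonalization with nearly optimal precision, arXiv:2408.09880.

\bibitem[W68]{W68} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, {\em Trans. Amer. Math. Soc.} {\bf 133}, 1968.

\end{thebibliography}

\end{document}
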